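# Block Caching Is Near-Optimal: One-Pass Sparse Inverse Covariance Estimation with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

BigQUIC fits a Gaussian graphical model with a million variables on one machine by caching a few blocks of variables at a time. It still keeps the whole data set. We determine how accurately the model can be estimated when the data count against the memory too, so that an estimator reads $n$ samples once and retains $s$ bits. The $p\times p$ precision matrix has eigenvalues in $[1/2,2]$ and at most $d$ off-diagonal nonzeros per row, all in a known set of candidate pairs. We assume that $n$ and $s/p$ exceed $d$ by a polylogarithmic factor, and all rates hold up to such factors.

For *every* candidate set, we show that the minimax squared Frobenius error is the value of a covering problem over cached blocks and counters. With memory proportional to the size of the answer, the usual error of $d/n$ per variable becomes $(d/n)^{1/2}$ for candidates in clusters of intermediate size. It becomes $(d/n)^{1/3}$ when all pairs are candidates and $n\le p$. With all pairs as candidates, the usual rate requires $\min(np,p^2)$ bits. We also find the operator-norm rate in a restricted range of parameters.

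## 1 Introduction

Suppose that $\mathbf y_1,\dots,\mathbf y_n$ are independent draws from $\mathcal N(0,\Sigma)$ in $\mathbb R^p$, and that $\Theta=\Sigma^{-1}$ has at most $d$ off-diagonal nonzeros in each row. A standard estimate of $\Theta$ is

$$\arg\min_{X\succ0}\{-\log\det X+\operatorname{tr}(SX)+\lambda\|X\|_1\},\tag{1}$$

where $S$ is the sample covariance. For well-conditioned $\Theta$, estimators of this type have squared Frobenius error about $pd/n$ [14]. Minimax rates in this and other norms are studied in [3].

Hsieh, Sustik, Dhillon, Ravikumar and Poldrack [9] asked whether (1) can be solved for $p=10^6$ with bounded memory. Their algorithm, BigQUIC, never stores a dense $p\times p$ matrix. It restricts attention to a set of candidate pairs and clusters the variables so that most candidates lie in a few blocks. It then caches the blocks in turn. One large object remains in memory throughout: the $p\times n$ data matrix, which is $n/d$ times the size of the answer.

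This leaves two questions. If the data cannot be kept, how much accuracy must be lost? And is block caching the right way to spend memory, or could a sketch or a code do better?

Earlier work addresses neighbouring problems. Lower bounds on cache misses, such as those of Hong and Kung [8], concern a fixed computation on indivisible words. Steinhardt and Duchi [16] give minimax rates for sparse regression with less memory than one sample. The closest work is by Dagan and Shamir [4], who build on [15, 2]. They show that finding one $\rho$-correlated pair among otherwise independent variables takes about $p^2/(\rho^2s)$ samples. They allow several passes, but their Gaussian theorem needs $\rho$ below about $p^{-3}$, and so does not reach the regime $n\ll p$. Recent tradeoffs for other statistical problems appear in [5, 18], and for noisy parities in [6, 19]. To our knowledge, the minimax risk of estimating a sparse precision matrix with bounded memory has not been determined.

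In this paper we answer both questions for one-pass estimation of well-conditioned models, up to polylogarithmic factors. For every candidate set, the best possible risk is attained by caching blocks of variables and keeping counters for individual pairs. When all pairs are candidates and $n,\,s/p\gtrsim d$, that risk is

$$pd\left(\frac1n+\min\left\{\frac{p^2}{ns},\ \Big(\frac{p^2}{ns^2}\Big)^{1/3}\right\}\right).\tag{2}$$

To match the accuracy of (1), an estimator therefore needs enough memory for either the data or the sample covariance. BigQUIC's largest object cannot be removed.

The lower bound rests on three ideas. First, any memory state of any estimator behaves like a cache. The pairs about which it is informative lie inside one small set of variables, apart from as many pairs as counters could have handled. Second, we truncate likelihood ratios, as in the method of Raz [13], at a level set by the binary digits of the time index. This avoids charging for information that is soon forgotten. Third, we perturb a correlated Gaussian without giving away the endpoints of the new edge, which lets us hide many edges at once.

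Section 2 gives the model and the obstacles. Section 3 describes the estimator, and Section 4 states the theorems. Section 5 evaluates the rate for several candidate sets. Proofs are in the Appendix.

## 2 Difficulties in estimating with bounded memory

Let $E$ be a known set of pairs in $[p]$, where $p\ge4$ and $1\le d<p$. Let $\mathcal P(E,d)$ contain the matrices $\Theta$ with $\frac12I\preceq\Theta\preceq2I$ whose off-diagonal support is a subgraph of $E$ with degrees at most $d$.

An *$s$-bit estimator* has states $M_t\in\{0,1\}^s$ with $M_t=\phi_t(M_{t-1},\mathbf y_t)$, and its output $\hat\Theta$ is a function of $M_n$. These maps are arbitrary. They may depend on $E$ and on a random seed, neither of which is charged to the memory. Define

$$\mathcal R_F=\inf_{\hat\Theta}\ \sup_{\Theta\in\mathcal P(E,d)}\mathbb E\|\hat\Theta-\Theta\|_F^2,$$

with the infimum over $s$-bit estimators. Define $\mathcal R_{\rm op}$ in the same way with the squared operator norm. On our range of eigenvalues, squared Frobenius distance and Kullback–Leibler divergence agree up to constants.

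Put $\ell=\log(np)$. The letters $c,C$ denote absolute constants. We write $A\lesssim B$ for $A\le C\ell^CB$, and $A\approx B$ when this holds in both directions. Our standing assumption, for a large constant $C_0$, is

$$\min(n,\ s/p)\ge C_0\,d\,\ell^5.\tag{3}$$

It says that there are more samples than unknowns per row, and that the answer fits in memory.

**Difficulty in computing the gradient.** A gradient has one entry per candidate pair. Storing either these entries or the samples behind them may exceed the budget. Different entries must then be computed from different samples, to different accuracies.

**Difficulty in accounting for information.** An estimator that remembers only the latest sample knows a little about every pair at every step. Taken together, its states are as informative as the whole data set. A sharp lower bound must use the fact that weak evidence about many pairs cannot be accumulated.

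**Difficulty in hiding many edges.** Adding an edge of weight $\gamma$ to $\Theta=I$ changes the variances of its endpoints by about $\gamma^2$. With $p$ counters, this reveals the edge after about $\gamma^{-4}$ samples, which can be far fewer than (2) requires. The diagonal must be adjusted to cancel this effect, in the presence of all the other edges.

## 3 The proposed algorithm

### 3.1 Blocks

There are two simple ways to average products of variables over a batch of $b$ samples. We can cache all $b$ values of about $s/b$ variables, which gives every pair among them. Or we can keep running sums for about $s$ chosen pairs.

**Definition 1.** For $b\ge1$, a *$b$-block* consists of all pairs inside a set of at most $s/b$ variables, together with at most $s$ further pairs. Let $c_b(F)$ be the least number of $b$-blocks that cover a set $F$ of pairs. We call $F$ *$b$-affordable* if $b\,c_b(F)\le n$.

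Each block uses a fresh batch. The pairs in a $b$-affordable set can thus all be measured with squared error about $1/b$.

The clustering scheme of [9] gives one such cover. Put $a=s/b\ge2$, and split the variables into $k$ clusters of size at most $a/2$. Cache each cluster with its boundary nodes, taking $\lfloor a/2\rfloor$ of these at a time. If the clusters have $|B|$ boundary nodes in total, then $c_b(E)\le k+|B|/\lfloor a/2\rfloor$. The cache misses that cost time in [9] cost samples here.

### 3.2 Selecting the blocks

An unmeasured pair matters only if it is a true edge. Let $\nu_d(F)$ be the largest number of edges in a subgraph of $F$ with degrees at most $d$. Define

$$N_b=\min\{\nu_d(E\setminus F):F\subseteq E\text{ is $b$-affordable}\},\qquad \Psi=\frac pn+\sup_{b\ge1}\frac{N_b}{b}.\tag{4}$$

Thus $N_b$ is the number of edges an adversary can hide from the best schedule with batch length $b$.

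Let $b_0=\min(n,s/p)$. For each $b_k=2^kb_0\le n$, choose a set $F_k$ attaining $N_{b_k}$. All variables fit in one $b_0$-block, so $F_0=E$. Give each pair $e$ the level $b(e)=\max\{b_k:e\in F_k\}$, and assign it to one block of that level.

The schedule is fixed before any data arrive. It is explicit in the examples of Section 5. We do not claim that it can be found efficiently for every $E$.

### 3.3 Summary of the algorithm

Row $i$ of $\Theta$ minimizes $\frac12x^T\Sigma x-x_i$. At the iterate $X$, the gradients of these functions form the matrix $X\Sigma-I=\mathbb E[\mathbf z\mathbf y^T]-I$, where $\mathbf z=X\mathbf y$. We combine soft thresholding, with a separate threshold for each pair, and iterative hard thresholding as in [10].

Let $\Lambda=C\ell^2$ and $\lambda_{ij}=C\Lambda\sqrt{\ell/b(ij)}$, where $b(ii)=n$. To leave room for repeated sweeps, split each $b$-block into at most $2\Lambda$ *pieces*. A piece has the same cached variables, at most $s/\Lambda$ further pairs, and batch length $\lfloor b/(2\Lambda^2)\rfloor$. The diagonal forms one more piece, with $p$ running sums and $b=n$.

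**Algorithm 1: Block-cached thresholding**

1. Set $X=I$. Repeat steps 2–5 for $C\ell$ sweeps.
2. For each piece, read a fresh batch. Store $y_i$ and $z_i$ for its cached variables, and running sums for its other pairs.
3. For each pair assigned to the piece, in both orders, estimate $(X\Sigma-I)_{ij}$ by its batch average $\hat g_{ij}$.
4. Soft-threshold $X_{ij}-\frac45\hat g_{ij}$ at $\frac45\lambda_{ij}$. In each row, retain the $17(d+1)$ results of largest magnitude seen so far in this sweep.
5. After the last piece, replace $X$ by the retained entries.

Numbers are stored with $O(\ell)$ bits. The output is $X$ with its entries clipped to $[-2,2]$.

## 4 Minimax analysis

Our main result is that Algorithm 1 is near-optimal for every candidate set.

**Theorem 1.** *Under (3), for every $E$,*

$$c\,\ell^{-7}\,\Psi\le\mathcal R_F\le C\ell^6\,\Psi.$$

*Algorithm 1 attains the upper bound.*

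The upper bound is proved in Appendix 6.1 and the lower bound in Appendix 6.3.

The lower bound comes from a statement that holds around every well-conditioned Gaussian, sparse or not. For a pair $e=\{i,j\}$, put $J_e=\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T$. For $\gamma>0$, define

$$\Theta^e=\Theta+\gamma J_e+\tau\,(\Sigma_{jj}\mathbf e_i\mathbf e_i^T+\Sigma_{ii}\mathbf e_j\mathbf e_j^T),\qquad \tau+\tau^2\Sigma_{ii}\Sigma_{jj}=\gamma^2,\quad\tau>0.\tag{5}$$

**Theorem 2.** *Let $s\ge\ell$, $b\ge1$ and $\gamma^2\le c_0/(b\ell^5)$, where $c_0$ is a small constant. Fix a deterministic $s$-bit estimator and any $\Theta$ with $\frac12I\preceq\Theta\preceq2I$. Let $P$ and $P_e$ be the laws of $M_n$ under $\Theta$ and $\Theta^e$. There are numbers $\delta_e\ge0$ with the following properties.*

*(a) For every pair, $1-\mathrm{TV}(P,P_e)\ge\frac12-\delta_e$.*

*(b) For every probability vector $w$ on pairs,*

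$$\mathrm{TV}\Big(P,\sum_ew_eP_e\Big)\le\sum_ew_e\delta_e+C\ell\gamma\sqrt n\,\|w\|_2.$$

*(c) For all weights $q_e\ge0$,*

$$\sum_eq_e\delta_e\le C\ell^6\gamma^2n\max_{b\text{-blocks }B}q(B)+(np)^{-5}\sum_eq_e.$$

The proof is in Appendix 6.2. By (a), an edge can be detected reliably only if $\delta_e$ is large. By (c), under any weighting, such edges weigh no more than about $\gamma^2n$ blocks.

The operator norm behaves differently. Roughly, it is enough to measure a random $1/d$ fraction of each row and reweight the results. The next theorem shows that this fraction is also necessary.

**Theorem 3.** *Let $E$ contain all pairs, assume (3), and put*

$$\varepsilon_1=\min\left\{\frac{p^2}{nds},\ \Big(\frac{p^2}{nds^2}\Big)^{1/3}\right\}.$$

*Then $\mathcal R_{\rm op}\gtrsim\min(1,d^2\varepsilon_1)$. If also $n\ge d^7$ and $s\le\min(np/d^2,\ p^2/d)$, then $\mathcal R_{\rm op}\approx d^2\varepsilon_1$.*

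The proof is in Appendix 6.4. With $s\approx pd$, a small inverse-polylogarithmic error in operator norm thus needs $n\gtrsim\min(d^3,p)$. With unlimited memory, $n\approx d^2$ suffices. We have not determined the operator-norm rate outside the stated range, and none of our theorems covers multiple passes.

## 5 Results for specific candidate sets

**Corollary 1.** *Assume (3).*

*(i) If $E$ consists of $p/m$ disjoint cliques of size $m>d$, then*

$$\frac{\mathcal R_F}{pd}\approx\frac1n+\min\left\{\frac{pm}{ns},\ \max\Big\{\Big(\frac p{ns}\Big)^{1/2},\Big(\frac{pm}{ns^2}\Big)^{1/3}\Big\}\right\}.$$

*For $m=p$ this gives (2).*

*(ii) If $E$ contains each pair independently with probability $m/p$, where $\max(d,C\log p)\le m\le p$, then with probability at least $1-1/p$ over $E$,*

$$\frac{\mathcal R_F}{pd}\approx\frac1n+\min\left\{\frac{pm}{ns},\ \Big(\frac{p^2}{ns^2}\Big)^{1/3}\right\}.$$

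The proof is in Appendix 6.5.

**Memory proportional to the answer.** Setting $s\approx pd$ gives the following risks per variable.

| Candidate set | Range | $\mathcal R_F/p$ |
|---|---|---|
| Clusters of size $d+1$ | all | $d/n$ |
| Clusters of size $m$ | $\sqrt{nd}\le m\le p\sqrt{d/n}$ | $(d/n)^{1/2}$ |
| Random, average degree $m$ | $m\ge n^{2/3}d^{1/3}$ | $(d/n)^{1/3}$ |
| All pairs | $p\ge n^{2/3}d^{1/3}$ | $(d/n)^{1/3}$ |

**The benefit of clustering.** With unlimited memory, all four rows have risk $d/n$. The second and third rows have the same number of candidates, yet their exponents differ. In [9], cluster structure reduces the running time. Under a memory bound, it also improves the statistical rate.

## References

[1] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.

[2] M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

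[3] T. Cai, W. Liu and H. Zhou. Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.*, 2016.

[4] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

[5] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[6] S. Garg, P. Kothari, P. Liu and R. Raz. Memory-sample lower bounds for learning parity with noise. *RANDOM*, 2021.

[7] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[8] J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.

[9] C.-J. Hsieh, M. Sustik, I. Dhillon, P. Ravikumar and R. Poldrack. BIG & QUIC: sparse inverse covariance estimation for a million variables. *NIPS*, 2013.

[10] P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014.

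[11] J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Statist.*, 2015.

[12] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 1975.

[13] R. Raz. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.

[14] A. Rothman, P. Bickel, E. Levina and J. Zhu. Sparse permutation invariant covariance estimation. *Electron. J. Statist.*, 2008.

[15] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*, 2014.

[16] J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[18] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[19] An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.

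## 6 Appendix

"With high probability" means with failure probability at most $(np)^{-10}$. We use the following standard facts.

- A $K$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{K^2/2}$ [1].
- For any laws $P,Q$ and bounded $f$, $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$ [1].
- If $N$ elements have a fractional set cover of weight $y$, they have a cover by at most $(1+\log N)y$ sets [12].
- For independent signs $\sigma_k$ and symmetric $p\times p$ matrices $A_k$, $\Pr(\|\sum\sigma_kA_k\|>t)\le2p\exp(-t^2/(2\|\sum A_k^2\|))$ [17].
- Let $Z$ be a random symmetric $p\times p$ matrix with $\|Z\|\le K$ and $\|\mathbb EZ^2\|\le v$. With high probability, the mean of $R$ independent copies is within $C(\sqrt{v\ell/R}+K\ell/R)$ of $\mathbb EZ$ [17].

### 6.1 Proof of the upper bound in Theorem 1

**Resources.** In one sweep, a level with batch parameter $b$ uses at most $2\Lambda\cdot(n/b)\cdot b/(2\Lambda^2)=n/\Lambda$ samples. There are $O(\ell)$ levels and $O(\ell)$ sweeps, so at most $n/2$ samples are used. A piece needs $O(s/\Lambda)$ numbers, and the old and new iterates need $O(pd)$. By (3), these fit in $s$ bits. Rounding errors can be made smaller than $(np)^{-10}$, and we omit them.

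**One sweep.** Let $x$ and $\theta$ be row $i$ of $X$ and $\Theta$. Let $T$ be the support of $\theta$, so $|T|\le d+1$. Put $\bar\lambda_i^2=\sum_{j\in T}\lambda_{ij}^2$. By (3), $\bar\lambda_i\le1/8$.

Suppose that $\|x-\theta\|\le1$, as holds initially. Then $z_i$ has bounded variance. By the scalar Bernstein inequality, with high probability each $\hat g_{ij}$ is within $\lambda_{ij}$ of $(\Sigma(x-\theta))_j$.

Let $r=(I-\frac45\Sigma)(x-\theta)$, so $\|r\|\le\frac35\|x-\theta\|$. Let $u$ be the soft-thresholded row, with zeros at non-candidates. Then $|u_j|\le|r_j|$ for $j\notin T$, and $|u_j-\theta_j|\le|r_j|+\frac85\lambda_{ij}$ for $j\in T$. Hence

$$\|u-\theta\|\le\tfrac35\|x-\theta\|+\tfrac85\bar\lambda_i.$$

Let $x'$ be the retained row, and let $T'\subseteq T$ be the discarded coordinates in $T$. If $T'$ is nonempty, at least $16(d+1)$ retained coordinates lie outside $T$, and each is at least as large in magnitude as any discarded one. So $\|u_{T'}\|\le\frac14\|u-\theta\|$. The vector $x'-\theta$ is a coordinate restriction of $u-\theta$, minus $u_{T'}$. Therefore

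$$\|x'-\theta\|\le\tfrac54\|u-\theta\|\le\tfrac34\|x-\theta\|+2\bar\lambda_i.$$

This preserves $\|x-\theta\|\le1$. After $C\ell$ sweeps,

$$\|x-\theta\|\le8\bar\lambda_i+1/n.\tag{6}$$

**Total error.** A true edge of level $b_k$ lies outside $F_{k+1}$, where we take $F_{k+1}=\emptyset$ if $b_{k+1}>n$. There are at most $N_{b_{k+1}}$ such edges. Thus

$$\sum_i\bar\lambda_i^2\le C\ell^5\Big(\frac pn+\sum_k\frac{N_{b_{k+1}}}{b_k}\Big)\le C\ell^6\Psi.$$

The failure event contributes negligibly, because clipping bounds the loss by $16p^2$. ∎

### 6.2 Proof of Theorem 2

#### 6.2.1 Reduction to a bilinear density

Under $\Theta$, generate each sample as $\mathbf y=\Sigma^{1/2}(\xi+\xi')/\sqrt2$, where $\xi,\xi'$ are independent standard Gaussian vectors. Add an independent label $k\ge1$ with probabilities $2^{-k}$, and write $\omega=(k,\xi,\xi')$. Unmarked probabilities and expectations in Section 6.2 refer to this model.

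**Lemma 1.** *There are vectors $V=V(k,\xi)$ and $V'=V(k,\xi')$ in $[-1,1]^p$, and coefficients $|\rho_e(k)|\le\rho:=C\ell\gamma\le1$, with two properties.*

*(i) For all $x\in\mathbb R^p$, $\mathbb E[e^{\langle x,V\rangle}\mid k]\le e^{2\|x\|^2}$.*

*(ii) For $e=\{i<j\}$, let $\tilde P_e$ be the law of $M_n$ when the $\omega$'s are independent with density $1+\rho_e(k)V_iV'_j$. Then $\mathrm{TV}(\tilde P_e,P_e)\le(np)^{-9}$.*

*Proof.* Put $\beta=-1/(\gamma/\tau+\Sigma_{ij})$. Since $\tau\le\gamma^2$, we have $|\beta|\le2\gamma$. The Woodbury identity and (5) give

$$(\Theta^e)^{-1}=\Sigma+\beta\,\Sigma J_e\Sigma.$$

Define unit vectors $u_i=\Sigma^{1/2}\mathbf e_i/\sqrt{\Sigma_{ii}}$. The sample $\mathbf y$ has the covariance above if $(\xi,\xi')$ is Gaussian with standard marginals and $\mathbb E\xi\xi'^T=\kappa u_iu_j^T$, where $\kappa=2\beta\sqrt{\Sigma_{ii}\Sigma_{jj}}$. Note that $|\kappa|\le8\gamma$. By Mehler's formula, this law has density

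$$1+\sum_{k\ge1}\kappa^kh_k(\langle u_i,\xi\rangle)\,h_k(\langle u_j,\xi'\rangle)\tag{7}$$

relative to the independent law. Here the $h_k$ are the orthonormal Hermite polynomials.

Let $B=\sqrt{48\ell}$ and $R=1+B$. Obtain $g_k$ from $h_k$ by clipping its argument to $[-B,B]$ and subtracting the Gaussian mean. The three-term recurrence gives $|h_k(a)|\le(1+|a|)^k$, and $h_k'=\sqrt k\,h_{k-1}$. So $f_k=g_k/(2R)^k$ is centered, 1-Lipschitz and bounded by 1.

By Cauchy–Schwarz, $\mathbb E|h_k-g_k|\le6R^ke^{-B^2/4}$. For small $c_0$ we have $8R^2|\kappa|\le1$. Replacing every $h_k$ by $g_k$ therefore changes (7) in $L^1$ by at most

$$\sum_k18(|\kappa|R^2)^ke^{-B^2/4}\le3e^{-12\ell}.$$

Set $V_i=f_k(\langle u_i,\xi\rangle)$ and $\rho_e(k)=(8R^2\kappa)^k$. The modified density is $\sum_k2^{-k}(1+\rho_e(k)V_iV_j')$. Summing the error over $n$ samples proves (ii).

The matrix with columns $u_i$ has norm at most 2. So $\langle x,V\rangle$ is a centered, $2\|x\|$-Lipschitz function of $\xi$, which proves (i). ∎

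#### 6.2.2 Truncated likelihood ratios

Let $\eta=1/(1+\log_2n)$. Define the cap

$$a_t=1+\eta\cdot(\text{number of ones in the binary expansion of }t)\le2.$$

For each pair $e=\{i<j\}$, define functions of the state by $L_0^e=1$ and

$$\bar L_t^e(M_t)=\mathbb E\big[L_{t-1}^e(M_{t-1})\big(1+\rho_e(k_t)V_i(t)V_j'(t)\big)\mid M_t\big],\qquad L_t^e=\min(\bar L_t^e,a_t).$$

By induction on $t$, the probability of a state $m$ under the density in Lemma 1(ii) is at least $L_t^e(m)\Pr(M_t=m)$. Also $0\le\bar L_t^e\le4$ and $\mathbb E\bar L_t^e=\mathbb EL_{t-1}^e$.

Put $\alpha_{ij}(r)=L_{r-1}^e(M_{r-1})\rho_e(k_r)$ for $i<j$, and $\alpha_{ij}(r)=0$ otherwise. Then $|\alpha_{ij}(r)|\le2\rho$. For a time interval $I$, let

$$Z_e(I)=\sum_{r\in I}\alpha_{ij}(r)V_i(r)V_j'(r).$$

For $r\le t$, the state $M_t$ is independent of $\omega_1,\dots,\omega_r$ given $M_r$. So conditioning a function of $\omega_1,\dots,\omega_r$ first on $M_r$ and then on $M_t$ is the same as conditioning it on $M_t$. Unrolling the recursion gives, for $t'<t$,

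$$\bar L_t^e(M_t)\le a_{t'}+\mathbb E\big[Z_e((t',t])\mid M_t\big].\tag{8}$$

Now obtain $t'$ from $t$ by deleting its lowest nonzero binary digit, and let $I_t=(t',t]$. Then $a_t=a_{t'}+\eta$ and $\sum_{t\le n}|I_t|\le Cn\ell$. Define the pairs *revealed* by state $m$ at time $t$ as

$$\Gamma_t(m)=\{e:\mathbb E[Z_e(I_t)\mid M_t=m]>\eta\}.$$

By (8), truncation occurs only at revealed pairs. Consequently

$$1-\mathbb EL_n^e\le3\sum_t\Pr(e\in\Gamma_t(M_t)).\tag{9}$$

#### 6.2.3 Every state behaves like a cache

**Lemma 2.** *Fix $t$ and let $T=|I_t|$. The following hold outside a set of states of probability at most $2(np)^{-10}$.*

*(i) If $\rho^2T<c/\ell^3$, then $\Gamma_t(m)$ is empty.*

*(ii) All but $C\ell^2\rho^2Ts$ pairs of $\Gamma_t(m)$ lie inside one set of at most $C\ell^3\rho^2s$ variables.*

*Proof.* For $i\in[p]$ and nonempty $U\subseteq[p]$, define $v_{i,U}\in\mathbb R^{I_t}$ by

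$$v_{i,U}(r)=\sum_{j\in U}\alpha_{ij}(r)V_j'(r).$$

Given $\omega_1,\dots,\omega_{r-1}$ and $k_r$, this coordinate is sub-Gaussian with variance proxy $16\rho^2|U|$, by Lemma 1(i). Iterating conditional expectations gives

$$\mathbb E\exp\big(\|v_{i,U}\|^2/(C\rho^2|U|)\big)\le2^T.$$

There are at most $p^{u+1}$ choices of $(i,U)$ with $|U|=u$. Markov's inequality, Azuma's inequality and a union bound now show that, with probability at least $1-(np)^{-20}$,

$$\|v_{i,U}\|^2\le C\rho^2|U|\,(T+|U|\ell)\ \text{ for all }i,U,\qquad |Z_e(I_t)|\le C\rho\sqrt{T\ell}\ \text{ for all }e.\tag{10}$$

We include in this event the same bounds with rows and columns exchanged.

Discard the states of probability below $2^{-s}(np)^{-10}$. Also discard those given which (10) fails with probability above $(np)^{-10}$. The discarded states have total probability at most $2(np)^{-10}$.

Fix a remaining state $m$. Let $Q$ be the law of $\omega_1,\dots,\omega_t$ given $M_t=m$. We always have $\|v_{i,U}\|^2\le4\rho^2|U|^2T$ and $|Z_e(I_t)|\le2\rho T$. So the bounds (10) hold in $Q$-expectation, with a larger $C$. The second of them proves (i).

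For (ii), define

$$\mu(r)=\mathbb E_Q[V(r)\mid\omega_1,\dots,\omega_{r-1},k_r,\xi_r'],\qquad \beta_i=\mathbb E_Q\sum_{r\in I_t}\mu_i(r)^2.$$

The number $\beta_i$ measures the memory devoted to variable $i$. By Lemma 1(i) and the variational inequality for relative entropy, $\|\mu(r)\|^2$ is at most 8 times the divergence of the conditional law of $\xi_r$ from the standard Gaussian. The chain rule gives

$$\sum_i\beta_i\le8\log\frac1{\Pr(M_t=m)}\le Cs.\tag{11}$$

Let $U=\{j>i:\{i,j\}\in\Gamma_t(m)\}$, a set determined by $m$. The variables on which $\mu(r)$ conditions determine $\alpha_{ij}(r)$ and $V'(r)$. Hence

$$\eta|U|\le\mathbb E_Q\sum_{j\in U}Z_{ij}(I_t)=\mathbb E_Q\sum_{r\in I_t}\mu_i(r)v_{i,U}(r)\le\sqrt{C\beta_i\rho^2|U|\,(T+|U|\ell)}.$$

That is, $\eta^2|U|\le C\beta_i\rho^2(T+|U|\ell)$.

Call row $i$ *heavy* if $C\beta_i\rho^2\ell>\eta^2/2$. By (11), there are $O(\ell^3\rho^2s)$ heavy rows. Every other row has $|U|\le2C\beta_i\rho^2T/\eta^2$. By (11) again, those rows contain $O(\ell^2\rho^2Ts)$ revealed pairs in total.

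Repeat the argument for columns, exchanging $\xi$ and $\xi'$. Every revealed pair not yet counted has a heavy row and a heavy column. This proves (ii). ∎

#### 6.2.4 Conclusion

Let $\delta_e$ be the right side of (9) plus $(np)^{-9}$.

(a) Since $L_n^e\le2$, we have $1-\mathrm{TV}(P,\tilde P_e)\ge\mathbb E\min(1,L_n^e)\ge\frac12\mathbb EL_n^e$. Now apply (9) and Lemma 1(ii).

(b) Let $L=\sum_ew_eL_n^e$. Then

$$\mathrm{TV}\Big(P,\sum_ew_e\tilde P_e\Big)\le\mathbb E(1-L)_+=1-\mathbb EL+\mathbb E(L-1)_+.$$

By (8) with $t'=0$, the last term is at most $\mathbb E|\sum_ew_eZ_e((0,n])|$. This sum is a martingale with increments $V^TWV'$, where $\|W\|_F\le2\rho\|w\|_2$. Given the past and $k_r$, the matrix $W$ is fixed, and $V,V'$ are independent and centered with covariances at most $4I$. The variance of the sum is therefore at most $64n\rho^2\|w\|_2^2$. Together with (9) and Lemma 1(ii), this proves (b).

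(c) For small $c_0$, the set of variables in Lemma 2(ii) has size at most $s/b$. So $\Gamma_t(m)$ is covered by $1+C\ell^2\rho^2|I_t|$ blocks. By Lemma 2(i), this is $O(\ell^3\rho^2|I_t|)$ whenever $\Gamma_t(m)$ is nonempty. Summing over $t$ gives $O(\ell^4\rho^2n)=O(\ell^6\gamma^2n)$. The discarded states and the added $(np)^{-9}$ account for the last term in (c). ∎

### 6.3 Proof of the lower bound in Theorem 1

We first turn a large value of $N_b$ into edge weights that no block can capture.

**Lemma 3.** *If $N=N_b>0$, there are weights $q\in[0,1]^E$ such that $\sum_eq_e\ge N/4$, the weight at each vertex is at most $d$, and $q(B)\le Nb\ell/n$ for every $b$-block $B$.*

*Proof.* Maximize $\sum_eq_e$ subject to the other conditions. Suppose the maximum is below $N/4$. By linear programming duality there are $x_e,y_i,z_B\ge0$ with

$$x_e+y_i+y_j+\sum_{B\ni e}z_B\ge1\quad(e=\{i,j\}\in E),\qquad \sum_ex_e+d\sum_iy_i+\frac{Nb\ell}n\sum_Bz_B<\frac N4.$$

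Let $F=\{e\in E:\sum_{B\ni e}z_B\ge\frac12\}$. It has a fractional cover of weight at most $n/(2b\ell)$. Rounding gives $c_b(F)\le n/b$, so $F$ is affordable. Every pair in $E\setminus F$ has $x_e+y_i+y_j\ge\frac12$. Thus $\nu_d(E\setminus F)\le2(\sum x_e+d\sum y_i)<N$, a contradiction. ∎

Next, a random diagonal hides the correction in (5).

**Lemma 4.** *Let $\gamma$ be small, and let $A$ be symmetric with zero diagonal and $\|\gamma A\|\le\frac14$. Let $D$ be diagonal with independent entries uniform on $[0.9,1.1]$. Then $(D+\gamma A)^e=D'+\gamma(A+J_e)$, where $D'$ is diagonal and its law is within $C\gamma^2$ of the law of $D$ in total variation.*

*Proof.* Fix all diagonal entries except $D_{ii}$ and $D_{jj}$. By (5), these two are shifted by $\tau(\Sigma_{jj},\Sigma_{ii})$. This shift and its first derivatives are $O(\gamma^2)$ on the square $[0.9,1.1]^2$. The map is therefore injective, moves points by $O(\gamma^2)$, and has Jacobian $1+O(\gamma^2)$. The claim follows by a change of variables. ∎

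The bound $\mathcal R_F\ge cp/n$ is the classical one for estimating $p$ variances. Now fix $b$ with $N=N_b>0$, so $b>b_0\ge d$. Take $q$ from Lemma 3, and let $\gamma^2=c/(b\ell^7)$ with $c$ small.

Draw a signed adjacency matrix $A$ of a subgraph $G\subseteq E$ with degrees at most $d$, with probability

$$\pi(A)\propto\prod_{e\in G}\frac{q_e}{16}.$$

Let $\Theta=D+\gamma A$, with $D$ as in Lemma 4. We bound the expected loss restricted to the event $\Theta\in\mathcal P(E,d)$. By fixing the seed, we may assume that the estimator is deterministic.

Call $e$ *free* for $A$ if $e\notin G$, both its endpoints have degree below $d$, and $\|\gamma A\|\le\frac14$. Comparing each graph containing $e$ with the graph without it gives $\Pr(e\in G)\le q_e/8$. By Markov's inequality, a vertex has degree $d$ with probability at most $1/8$. Given $G$, the signs are independent and $\|\sum_{e\in G}J_e^2\|\le d$. So the norm condition also fails with probability at most $1/8$. Hence each $e$ is free with probability at least $\frac12$.

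If $e$ is free, both $A$ and $A+J_e$ give matrices in $\mathcal P(E,d)$, and $\pi(A+J_e)=\pi(A)q_e/16$. Comparing $\hat\Theta_e$ with $\gamma/2$ is a test between them, and a wrong answer costs at least $\gamma^2/4$. By Lemma 4 and Theorem 2(a), these two values of $A$ contribute at least

$$\frac{\gamma^2q_e}{64}\,\pi(A)\Big(\frac12-C\gamma^2-\mathbb E_D\,\delta_e(D+\gamma A)\Big)$$

to the expected squared error in entry $e$.

For every $D$ and every $A$ with $\|\gamma A\|\le\frac14$, Theorem 2(c) gives

$$\sum_eq_e\delta_e\le C\ell^7\gamma^2bN+(np)^{-5}\sum_eq_e\le\frac1{10}\sum_eq_e.$$

Summing over $A$ and its free pairs, we obtain

$$\mathcal R_F\ge\frac{\gamma^2}{64}\Big(\frac15-\frac1{10}\Big)\sum_eq_e\ge\frac{c'N_b}{b\ell^7}.$$

Take the supremum over $b$. ∎

### 6.4 Proof of Theorem 3

**Lower bound.** If $d\le C\ell$, the claim follows from $\mathcal R_{\rm op}\ge\mathcal R_F/p$ and (2). Otherwise put $K=\lfloor d/2\rfloor$ and $\gamma^2=c\,\ell^{-6}\min(\varepsilon_1,d^{-2})$, with $c$ small.

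Split the variables into $\lfloor p/2\rfloor$ left and $\lceil p/2\rceil$ right vertices. Each left vertex $i$ independently draws $k_i$ uniformly from $\{0,\dots,K\}$. It then draws $k_i$ right neighbours uniformly with replacement. Let $A$ be the adjacency matrix with multiplicities, and let $\Theta=D+\gamma A$, with $D$ as in Lemma 4. With high probability all degrees are below $d$, and then $\|\gamma A\|\le\frac14$. Again fix the estimator's seed.

Let $\varphi_i$ be $(\gamma K)^{-1}\sum_{j\text{ right}}\hat\Theta_{ij}$, clipped to $[0,1]$. Set it to zero if some degree exceeds $d$. Let $F_i(k)=\mathbb E[\varphi_i\mid k_i=k]$.

Raising $k_i$ by one adds a uniformly random edge at $i$. Apply Theorem 2 with $b=c_0/(\gamma^2\ell^5)$. In (b), take $w$ uniform on the pairs joining $i$ to the right side. In (c), take $q$ uniform on all left–right pairs. For each $\Theta$ with degrees below $d$, the average over $i$ of the distance in (b) is at most

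$$C\ell^6\gamma^2n\,\frac{s+(s/b)^2}{p^2}+C\ell\gamma\sqrt{\frac np}+(np)^{-5}\le\frac{C\sqrt c}{d}.$$

Here we used the definition of $\varepsilon_1$ and $s\ge pd$. Lemma 4 adds $C\gamma^2$, and the event of a large degree adds a negligible term. Since $k_i$ is uniform,

$$\operatorname*{avg}_i\sum_{k<K}|F_i(k+1)-F_i(k)|\le(K+1)\frac{C\sqrt c}d\le\frac18.$$

Every constant is at average distance at least $\frac14$ from $k_i/K$. So $\operatorname{avg}_i\mathbb E|\varphi_i-k_i/K|\ge\frac18$. Applying $\hat\Theta-\Theta$ to the indicator vector of the right side gives $\mathcal R_{\rm op}\ge c'\gamma^2K^2$, as required.

**Upper bound.** We use the debiasing identity of [11] and multilevel averaging [7]. Let $pd\,\varepsilon_0$ be the rate (2). The hypotheses give $\varepsilon_0\le2d\varepsilon_1$ and $\varepsilon_0\le2(nd^2)^{-1/3}\le2d^{-3}$. Hence $d\varepsilon_0\le2\sqrt{\varepsilon_1}$.

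Run Algorithm 1, which uses at most half the samples. All pairs are $(c/\varepsilon_0)$-affordable by Appendix 6.5. So by (6), with high probability every row of $\Delta=X-\Theta$ has squared norm $\lesssim d\varepsilon_0$. Fix such an $X$. Then

$$X+X^T-\mathbb E[\mathbf z\mathbf z^T]=\Theta-\Delta\Sigma\Delta^T\tag{12}$$

is entrywise within $\lesssim\sqrt{\varepsilon_1}$ of $\Theta$. We estimate its diagonal with $p$ counters. It remains to treat the off-diagonal entries.

Put $B=1/\varepsilon_1$, and let $b$ range over the powers of two in $[1,B/(2\Lambda)]$. With high probability, a $b$-sample estimate of entry $e$ of (12) is within $\lambda_b$ of $\Theta_e$, where $\lambda_b=C\ell^Cb^{-1/2}$. For the analysis, clip it to that interval. Let $U_e^{(b)}$ be the estimate soft-thresholded at $\lambda_b$, and put $U^{(1/2)}=0$.

The variable $U_e^{(b)}$ vanishes off the true graph and is within $2\lambda_b$ of $\Theta_e$. The means of $U^{(b)}-U^{(b/2)}$ therefore sum to a matrix within $\lesssim d/\sqrt B$ of the off-diagonal part of $\Theta$ in operator norm.

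At each level, we average $R$ independent copies of the matrix

$$Z_e=g\,\chi_e\,(U_e^{(b)}-U_e^{(b/2)}).$$

Here $\chi$ is a random zero-one mask with pairwise independent entries of mean $1/g$. Both terms are computed from the same batch. The mask depends on which term attains $\varepsilon_1$.

- *If $B=nds/p^2$,* take independent mask entries, $g=\lceil\Lambda p^2/s\rceil$ and $R=\lfloor n/(\Lambda b)\rfloor$. Keep a counter for each selected pair. Since $B\le n$, we have $R\ge1$.
- *Otherwise $B^3=nds^2/p^2$ and $B\le\sqrt s$.* Colour the variables independently with $g=\lceil\Lambda pb/s\rceil$ colours, and select the monochromatic pairs. Cache each colour class for its own batch, and take $R=\lfloor n/(\Lambda gb)\rfloor$. The hypothesis $s\le np/d^2$ gives $B\le n$ and $B^2\le ns/p$, so $R\ge1$.

Each level uses at most $n/\Lambda$ samples. With high probability the counters or caches fit in memory. The accumulated matrix is supported on the true graph, so it fits too.

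Pairwise independence gives $\|\mathbb EZ^2\|\le C\lambda_b^2(d^2+gd)$, by bounding absolute row sums. A Chernoff bound on the masked degrees gives $\|Z\|\lesssim\lambda_b(d+g)$ outside an event of negligible probability, on which we truncate. By the matrix Bernstein inequality, the squared error at level $b$ is

$$\lesssim\frac1b\Big(\frac{d^2+gd}R+\frac{g^2}{R^2}\Big).$$

In the first case, $g\ge d$ and $g/n\approx d/B$. The error is thus $\lesssim gd/n+g^2b/n^2\lesssim d^2/B$.

In the second case, put $G=pB/s$. Then $G\ge d$, $g\lesssim G$ and $G^2/n=d/B$. The error is thus $\lesssim dG^2/n+G^4B/n^2\lesssim d^2/B$.

Summing over the $O(\ell)$ levels and clipping the output gives $\mathcal R_{\rm op}\lesssim d^2\varepsilon_1$. Finally, $d^2\varepsilon_1\le d\,n^{-1/3}\le1$, so the two bounds match. ∎

### 6.5 Proof of Corollary 1

Let $\varepsilon$ be the claimed value of $\mathcal R_F/(pd)$, and write $a=s/b$. It suffices to prove two facts:

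1. $E$ is $b$-affordable for $b\le c/\varepsilon$.
2. For $b=C/\varepsilon$, every $b$-affordable set contains at most half of $E$.

Since $N_b\le pd/2$, the first fact gives $\Psi\le Cpd\varepsilon$. Under the second, the uncovered graph has at least $cpm$ edges and degrees at most $2m$. It splits into at most $4m$ matchings, and the $d$ largest contain at least $c'pd$ edges. So $\Psi\ge c''pd\varepsilon$, and Theorem 1 applies.

(i) We can use counters alone, pack whole cliques into caches, or split each clique into groups and cache two groups at a time. This gives

$$c_b(E)\le C\Big(1+\min\Big\{\frac{pm}s,\ \frac pa+\frac{pm}{a^2}\Big\}\Big),$$

which proves the first fact. An affordable set is empty if $b>n$. Otherwise it has at most $(n/b)(s+a\min(a,m))$ pairs. This proves the second fact.

For $m=p$, the square-root term is at most the cube-root term when $s\le np$. Both are at most $1/n$ when $s>np$. This gives (2).

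(ii) Chernoff and union bounds show that, with probability at least $1-1/p$, all degrees are at most $2m$, $|E|\ge pm/4$, and every set of $a$ variables spans at most $C(a^2m/p+a\log p)$ candidates.

Using counters alone, or the cover of all pairs from (i), proves the first fact. At $b=C/\varepsilon$ we have $b\ge\log p$ by (3), so $a\log p\le s$. An affordable set is then empty or has at most $C(n/b)(s+a^2m/p)$ pairs. This proves the second fact. ∎
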